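# Minimax rates for direct density ratio estimation using ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct kernel estimators of a density ratio, including the beta kernel estimator, use the data only through ranks. This paper determines what the restriction to ranks costs in weighted mean integrated squared error. Suppose that the ratio is bounded and $s$-Hölder on $[0,1]^d$, that the marginal densities of the denominator distribution are $\beta$-Hölder and may vanish, and that the Hölder radius is large enough. Then the minimax rate among estimators based on coordinatewise ranks is $N^{-2\sigma/(2\sigma+1)}$, where $N$ is the smaller sample size and $\sigma=\min(s/d,\,1+\beta/2)$. One estimator, which needs only an upper bound for the ratio, attains this rate for all $s$ and $\beta$, without a logarithmic factor. For equal sample sizes and $s\ge1$, the rate is also found, up to logarithms, for every class of continuous marginals that contains the uniform distribution and has Wasserstein entropy of polynomial order. It includes a term caused by the random spacing of the sample, which can be of order $N^{-4/5}$ even when both distributions are known.

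Keywords: nonparametric density ratio estimator; ranks; boundary bias problem; minimax rate

MSC: 62G07; 62G20; 62G30

## 1. Introduction

Suppose that independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are observed from $F_X$ and $F_Y$, and put $N=\min(n,m)$. An estimator of the density ratio $g=dF_X/dF_Y$ is judged by its weighted mean integrated squared error

$$\mathrm{MISE}[\widehat g]=\mathrm E\int(\widehat g-g)^2\,dF_Y .$$

On the real line, the direct kernel density ratio estimators (KDREs) have the form

$$\widehat g(x)=\frac1n\sum_{i=1}^n\mathcal K\big(\widehat F_Y(X_i),\widehat F_Y(x)\big),\tag{1}$$

where $\widehat F_Y$ is the empirical distribution function. They were introduced by Ćwik and Mielniczuk (1989), and Chen et al. (2009) studied them alongside the ratio of two density estimators. Their boundary bias was treated by reflection in Ćwik and Mielniczuk (1993) and Gijbels and Mielniczuk (1995). Igarashi (2019) took $\mathcal K$ to be a beta kernel and obtained an MISE of order $N^{-4/5}$.

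That rate rests on two continuous derivatives of $g\circ F_Y^{-1}$ on $[0,1]$; see the proof of Lemma 2 in Igarashi (2019). Smoothness of $g$ and of both densities does not imply this property. If $f_Y(x)=3x^2$ and $g(x)=4x/3$ on $[0,1]$, then $g(F_Y^{-1}(u))=4u^{1/3}/3$. In case A of Igarashi's simulations, where all densities are normal mixtures, $2-g(F_Y^{-1}(u))=u^{9/16+o(1)}$ as $u\to0$. Thus zeros and tails of $f_Y$ create singularities on the rank scale. The question is whether a better estimator can overcome them, or whether passing to ranks has already lost the information.

This paper answers the question in every dimension. If $g$ is bounded and $s$-Hölder on $[0,1]^d$, and the marginal densities of $F_Y$ are $\beta$-Hölder, with a sufficiently large radius, then the minimax rate among rank estimators is

$$N^{-2\sigma/(2\sigma+1)},\qquad \sigma=\min\Big(\frac sd,\ 1+\frac\beta2\Big).\tag{2}$$

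For $n\le m$, the rate among all estimators is $N^{-2s/(2s+d)}$. Comparing the two gives the following.

- If $d=1$ and $s=2$, the rate $N^{-4/5}$ is uniformly attainable from ranks if and only if $\beta\ge2$. No lower bound on $f_Y$ is needed.
- If $d=1$ and $\beta=s$, ranks lose nothing if and only if $s\le2$. With four derivatives, no bias reduction of (1) that uses only ranks can attain $N^{-8/9}$ uniformly. The best rate is $N^{-6/7}$.
- If $d\ge2$ and $\beta=s$, ranks never lose in rate. With arbitrary continuous marginals, they lose nothing if and only if $s\le d$.

Earlier work either assumes smoothness on the rank scale or uses the observed values. The papers on (1) are of the first kind, as is the warped wavelet regression of Kerkyacharian and Picard (2004), whose function spaces depend on the design. Holzmann and Meister (2026) use the observed values and attain pointwise minimax rates with smoothness imposed only on the ratio. Cattaneo et al. (2023) study a nearest neighbour ratio estimator in their analysis of matching on coordinatewise ranks.

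The estimator below combines the least squares criterion of Kanamori et al. (2009) with the complexity penalty of Barron (1991). It fits a composite function, as in Baraud and Birgé (2014), and uses the tree encoding of Cohen et al. (2001). The main new step is Lemma A.1, which shows that the quantile function of any Hölder density has few singularities in a quantitative sense. The low-density perturbations in the lower bound resemble those of Niles-Weed and Berthet (2022) for Wasserstein density estimation.

Section 2 proves the lower bound in (2), and Section 3 constructs estimators that attain it. Section 4 treats general classes of marginals, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Limitation of rank-based density ratio estimators

A *rank estimator* is a possibly randomized estimator whose value at $x$ depends only on the orderings, in each coordinate, of $x,X_1,\dots,X_n,Y_1,\dots,Y_m$. A *rescaling* applies a nondecreasing function to each coordinate and leaves the marginals continuous. It is one-to-one outside a null set, so it does not change the MISE of a rank estimator.

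Let $\mathcal H^s(M)$ consist of the functions on a cube whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Fix $s>0$, $\beta\ge0$ and $G\ge2$. The assumptions are as follows.

**A1.** The samples are independent and lie in $[0,1]^d$, $F_X\ll F_Y$, and the marginals of $F_Y$ are continuous.

**A2.** $g\in\mathcal H^s(M)$ and $0\le g\le G$.

**A3.** Each marginal of $F_Y$ has a density in $\mathcal H^\beta(M)$. For $\beta=0$ this condition is void.

Nothing is assumed about the dependence between coordinates. Write $\mathcal C$ for the class of pairs $(F_X,F_Y)$ satisfying A1–A3, and $\mathcal C^*$ for the class of all their rescalings, which may have unbounded support. Constants $c,C>0$ depend only on the fixed parameters, and $N$ is assumed to exceed such a constant.

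The following is a version of Assouad's lemma.

**Lemma 1** *Let $S_1,\dots,S_k\subset[0,1]^d$ be disjoint. Consider pairs indexed by $\xi\in\{0,1\}^k$ whose Lebesgue densities lie in $[1/A,A]$. Suppose that switching any one $\xi_i$ causes changes satisfying*

$$n\int(\Delta f_X)^2+m\int(\Delta f_Y)^2\le A,\qquad \int_{S_i}(\Delta g)^2\ge\frac1{AN}.$$

*Then every estimator has MISE at least $c_Ak/N$ at one of these pairs.*

**Proof** Take two indices that differ only in $\xi_i$. The Kullback–Leibler divergence between the laws of the data is at most $A^2$. Hence their minimum has mass at least $e^{-A^2}/2$, by the Bretagnolle–Huber inequality (Tsybakov (2009; Lemma 2.6)). For any estimate, the two losses on $S_i$ add up to at least $1/(2A^2N)$. Sum over $i$ and average over $\xi$. □

**Theorem 2** *There is $M_0=M_0(s,\beta,d)$ such that the following hold for $M\ge M_0$.*

(i). *Every estimator has maximal MISE at least $cN^{-2\sigma/(2\sigma+1)}$ over $\mathcal C^*$. Consequently, every rank estimator obeys this bound over $\mathcal C$.*

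(ii). *If $n\le m$, every estimator has maximal MISE at least $cN^{-2s/(2s+d)}$ over $\mathcal C$.*

**Proof** Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1/2$ and $\int\varphi(y)dy=\int y\varphi(y)dy=0$.

First take $h\asymp N^{-1/(2s+d)}$ with $1/h$ an integer, and put

$$p_\xi(x)=1+h^s\sum_{i\in\{0,\dots,1/h-1\}^d}\xi_i\prod_{j=1}^d\varphi(x_j/h-i_j).$$

There are three cases.

- If $n\le m$, use $f_Y=1$ and $f_X=p_\xi$.
- If $n>m$ and $d\ge2$, use $f_X=1$ and $f_Y=p_\xi$, whose marginals are uniform.
- If $n>m$ and $d=1$, use $f_Y=1$ and $f_X=p_\xi$, and rescale by $F_X$. This maps each cell of length $h$ onto itself.

The pairs before rescaling lie in $\mathcal C$. In each case the larger sample ends up uniform, and the density of the other sample is the ratio or its reciprocal. On cell $i$, the squared $L^2$ distance of the ratio from 1 is zero if $\xi_i=0$, and is of order $h^{2s+d}\asymp1/N$ if $\xi_i=1$. Lemma 1 gives the bound $ch^{-d}/N\asymp N^{-2s/(2s+d)}$. The first case proves (ii).

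For the other term in (i), let all coordinates but the first be independent and uniform. Take an integer $k\asymp N^{1/(\beta+3)}$, put $h=1/(2k)$, and fix a $C^\infty$ density $q_*$ supported in $(1/2,1)$. Give the first coordinate of $Y$ the density

$$q_\xi(t)=h^\beta\Big\{1+\sum_{i=0}^{k-1}\xi_i\varphi(t/h-i)\Big\}+(1-h^\beta)q_*(t).$$

Its mean $\mu$ does not depend on $\xi$. Let $g(x)=(1+x_1)/(1+\mu)\in[1/2,2]$. These pairs lie in $\mathcal C$. Under both distributions, the cell $[ih,(i+1)h]$ has mass of order $h^{\beta+1}$, and this mass does not depend on $\xi$.

Rescale the first coordinate by $F_\xi$, its distribution function in the larger sample. The cell becomes an interval $S_i$ that does not depend on $\xi$, and the ratio becomes $(1+F_\xi^{-1})/(1+\mu)$. Switching $\xi_i$ from 0 to 1 changes $F_\xi^{-1}$ only on $S_i$, and by at most $h$. Moreover,

$$\Delta F_\xi(ih+yh)=h^{\beta+1}\Big\{c_i\int_0^y\varphi+O(h)\Big\},\qquad 0\le y\le1,$$

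with $c_i\ge1/2$. Thus $\int_{S_i}|\Delta F_\xi^{-1}|=\int|\Delta F_\xi|\ge ch^{\beta+2}$. The Cauchy–Schwarz inequality now gives

$$\int_{S_i}(\Delta F_\xi^{-1})^2\asymp h^{\beta+3}\asymp 1/N .$$

Again the larger sample is uniform, and the other density is the ratio or its reciprocal. Lemma 1 gives the bound $ck/N\asymp N^{-(\beta+2)/(\beta+3)}$. □

The exponent has a simple explanation. A $\beta$-Hölder density of size $h^\beta$ can change by its own size over a distance $h$. Ranks then reveal position only up to $h$, at a cost of $h^{\beta+2}$, to be balanced against the variance $1/(Nh)$. When $\beta=s$, both joint densities in the proof are $s$-Hölder before rescaling, so adding that assumption does not help.

## 3. Rank-based density ratio estimator with fitted scale

The estimator fits $g$ together with maps that convert ranks back into positions.

*Ranks.* Let $2^L$ be the largest power of two not exceeding $N/(2\log^2N)$, and put

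$$\kappa=2^{-L},\qquad B=\lfloor N\kappa/2\rfloor,\qquad m_0=2^LB-1,\qquad N_1=\lfloor N/2\rfloor .$$

Thus $B\asymp\log^2N$ and $\kappa\asymp N^{-1}\log^2N$. Define the grouped ranks

$$R_j(x)=\big\lfloor B^{-1}\#\{i\le m_0:Y_{ij}\le x_j\}\big\rfloor\in\{0,\dots,2^L-1\}.$$

*Lengths.* A finite list of integers $z_i$ is assigned the length $\sum_i\{2+2\log(1+|z_i|)\}$. Since $\sum_{z\in\mathbb Z}e^{-2}(1+|z|)^{-2}<1/2$, the sum of $e^{-\mathrm{len}}$ over all nonempty lists is at most 1.

*Outer functions.* These are sums $P=\sum_{l=0}^{l_0}P_l$. On each dyadic cube of side $2^{-l}$, $P_l$ is a polynomial of degree at most $r$ in the coordinates that map the cube onto $[0,1]^d$, with coefficients in $2^{-\nu}\mathbb Z$. The list of $P$ consists of $r,\nu,l_0$ and the coefficients multiplied by $2^\nu$.

*Inner maps.* Give functions on $\{0,\dots,2^L-1\}$ the norm $\|t\|^2=\kappa\sum_at_a^2$. Call the dyadic subintervals of this set *blocks*; a block of depth $l$ has $2^{L-l}$ elements. Let $\mathcal V_I$ be the space of polynomials of degree at most $r$ on the block $I$, extended by zero. If $I$ has halves $I'$ and $I''$, put $\mathcal W_I=(\mathcal V_{I'}\oplus\mathcal V_{I''})\ominus\mathcal V_I$, as in Alpert (1993). The spaces $\mathcal V_{\rm root}$ and $\mathcal W_I$ are mutually orthogonal and have dimension at most $r+1$. Fix orthonormal bases in them.

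A *tree* $\mathcal B$ is a set of nonsingleton blocks that is closed under taking parents. An inner map $\tau$ is an element of $\mathcal V_{\rm root}\oplus\bigoplus_{I\in\mathcal B}\mathcal W_I$ with coordinates in $2^{-\nu}\mathbb Z$. Its list consists of $r$, $\nu$, the $2\#\mathcal B+1$ binary digits describing the tree in depth-first order, and the coordinates multiplied by $2^\nu$.

*The estimator.* A candidate is a function

$$v(x)=P\big(\tau_1(R_1(x)),\dots,\tau_d(R_d(x))\big),$$

with each $\tau_j$ truncated to $[0,1]$ and $P$ truncated to $[0,G]$. Each component has its own $r$ and $\nu$. The concatenated list determines $v$, and its length is denoted by $\mathrm{len}(v)$. The estimator $\widehat g^{(R)}$ is a candidate minimizing

$$\frac1{N_1}\sum_{i=1}^{N_1}\{v^2(Y_{m_0+i})-2v(X_i)\}+\frac{32G^2\,\mathrm{len}(v)}{N_1},\tag{3}$$

with ties broken by a fixed ordering of lists. The minimum exists because only finitely many lists have length below a given bound. This is a rank estimator, and its only input besides the data is $G$.

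### 3.1. Asymptotic properties

The first lemma is the usual oracle inequality for a complexity penalty.

**Lemma 3** *Assume A1 and $g\le G$. Conditionally on $Y_1,\dots,Y_{m_0}$,*

$$\mathrm E\int(\widehat g^{(R)}-g)^2dF_Y\le2\inf_v\Big\{\int(v-g)^2dF_Y+\frac{32G^2\,\mathrm{len}(v)}{N_1}\Big\}.$$

The second supplies good candidates. Its main part is (iii).

**Lemma 4** *Assume A1. There is an event $\Omega$, determined by $Y_1,\dots,Y_{m_0}$, with $\Pr(\Omega^c)\le C/N$, such that the following hold.*

(i). *Under A2, some outer function satisfies $\|P-g\|_\infty^2+\mathrm{len}(P)/N\le CN^{-2s/(2s+d)}$.*

(ii). *Fix $0<\alpha\le1$. On $\Omega$, for each $j$, some inner map satisfies*

$$\int|x_j-\tau(R_j(x))|^{2\alpha}dF_Y+\frac{\mathrm{len}(\tau)}N\le CN^{-2\alpha/(2\alpha+1)}.$$

(iii). *Assume A3 with $\beta>0$. On $\Omega$, for each $j$, some inner map satisfies*

$$\int|x_j-\tau(R_j(x))|^{2}dF_Y+\frac{\mathrm{len}(\tau)}N\le CN^{-(\beta+2)/(\beta+3)}.$$

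Together they give the upper bound.

**Theorem 5** *For all $s>0$, $\beta\ge0$ and $M>0$, with $\sigma$ as in (2),*

$$\sup_{\mathcal C^*}\mathrm{MISE}[\widehat g^{(R)}]\le CN^{-2\sigma/(2\sigma+1)}.$$

**Corollary 6** *Let $M\ge M_0$. Then (2) is the minimax rate of rank estimators over $\mathcal C$, and of all estimators over $\mathcal C^*$. If $n\le m$, the minimax rate of all estimators over $\mathcal C$ is $N^{-2s/(2s+d)}$, and a rank estimator attains it if and only if $s\le d(1+\beta/2)$.*

The scale on which A2 and A3 hold need not be known, and this is how tails are covered. In the normal mixture example of Section 1, the map $x\mapsto1/2+\pi^{-1}\arctan x$ makes both $g$ and $f_Y$ infinitely differentiable on $[0,1]$. Hence $\mathrm{MISE}[\widehat g^{(R)}]=O(N^{-1+\epsilon})$ there, for every $\epsilon>0$.

### 3.2. A fast version for $d=1$

No efficient algorithm for (3) is claimed. On the line, however, a variant is easy to compute.

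Toss fair coins $Z_1,\dots,Z_{N_1}\in\{0,1\}$. Put $X_i^*=X_i$ if $Z_i=1$, and $X_i^*=Y_{m_0+i}$ otherwise. Let $B_1=\lfloor B/8\rfloor$. Let $\widehat p_a$ be the mean of $Z_i$ over the first $B_1$ indices with $R_1(X_i^*)=a$, or zero if there are fewer. Fix a degree $r$ and a step $2^{-\nu}\in(N^{-1/2}/2,N^{-1/2}]$. Among inner maps with these parameters, minimize

$$\|\widehat p-\tau\|^2+\kappa B_1^{-1}\mathrm{len}(\tau).\tag{4}$$

Truncate the minimizer to $[0,G/(1+G)]$, call the result $\overline\tau$, and set $\widehat g^{(F)}=\{\overline\tau/(1-\overline\tau)\}\circ R_1$.

In the orthonormal coordinates, (4) is a sum over blocks. For a retained block, each optimal coordinate is within $O(1)$ steps of the corresponding coordinate of $\widehat p$. The optimal tree is then found by one bottom-up pruning pass, as in Donoho (1997). For fixed $r$, the computation takes $O(N\log N)$ operations.

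**Theorem 7** *If $d=1$ and $r\ge\lceil s\rceil\lceil\beta\rceil$, then $\sup_{\mathcal C^*}\mathrm{MISE}[\widehat g^{(F)}]\le CN^{-2\sigma/(2\sigma+1)}$.*

## 4. General marginal distributions

In this section $m=n$, $s\ge1$ and $M\ge M_0(s,0,d)$. Assumption A3 is replaced by the requirement that the marginals of $F_Y$ belong to a given class $\mathcal Q$ of continuous distributions on $[0,1]$. Let $\mathcal R_n$ be the resulting minimax MISE of rank estimators. Constants may now depend on $\mathcal Q$.

Identify a distribution with its quantile function $Q$, extended by its limits outside $(0,1)$. The $L^2(0,1)$ distance between quantile functions is the quadratic Wasserstein distance. Let $H(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-net in $\mathcal Q$ for this distance.

A second quantity measures the effect of random spacing. Within an interval $J$ of the quantile scale, order statistics fluctuate by about $\delta_J=(|J|/n)^{1/2}$. Put

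$$\omega(J)=\int_J\{Q(u+\delta_J)-Q(u-\delta_J)\}^2du .$$

Let $K_n(Q)$ be the least number of intervals in a partition of $[0,1]$ with $\omega(J)\le1/n$ for each, and let $K_n=\sup_{Q\in\mathcal Q}K_n(Q)$.

**Theorem 8** *Let $\gamma>0$ and $\sigma'=\min(s/d,\gamma)$.*

(i). *If $H(\epsilon)=O(\epsilon^{-1/\gamma})$ as $\epsilon\to0$, then*

$$\mathcal R_n\le C\Big\{n^{-2\sigma'/(2\sigma'+1)}+\frac{K_n\log^2n}{n}\Big\}.$$

(ii). *If $H(\epsilon)\asymp\epsilon^{-1/\gamma}$ and $\mathcal Q$ contains the uniform distribution, then*

$$\mathcal R_n\ge c\Big\{n^{-2\sigma'/(2\sigma'+1)}+\frac{K_n}{n\log n}\Big\}.$$

The largest possible order of $K_n/n$ is the familiar rate of (1).

**Theorem 9** (i). *For every $Q$, $K_n(Q)\le Cn^{1/5}$, with an absolute constant $C$.*

(ii). *Let $d=1$. For every large $n$ there is a single pair, depending on $n$, with $g$ linear and $f_Y\le2$, at which every rank estimator has MISE at least $cn^{-4/5}$.*

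Thus, under the conditions of Theorem 8 (ii), $\mathcal R_n\asymp n^{-2\sigma'/(2\sigma'+1)}$ whenever $\sigma'<2$. Theorem 9 (ii) applies even to an estimator designed with full knowledge of the pair. It shows that the rates faster than $N^{-4/5}$ in Theorem 5 cannot follow from an entropy bound alone. Gaps in the support, which drive this example, also slow the Wasserstein convergence of empirical measures (Bobkov and Ledoux (2019)).

As an example, let $\mathcal Q$ consist of all distributions with unimodal densities. Their quantile functions are concave up to some point and convex afterwards. Uniformly bounded convex functions on an interval have $L^2$ entropy $O(\epsilon^{-1/2})$ (Guntuboyina and Sen (2013)). Rounding the change point to a grid of mesh $\epsilon^2$ gives $H(\epsilon)=O(\epsilon^{-1/2})$. So for $d=1$ and $s=2$, ranks attain $n^{-4/5}\log^2n$ with no smoothness of $f_Y$.

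## 5. Conclusion

Under A1–A3, with a sufficiently large radius, using ranks replaces the smoothness index $s/d$ by $\min(s/d,1+\beta/2)$. The resulting rate is attained adaptively, and it is optimal among all estimators when the smooth scale is unknown. For the general classes in Theorem 8, the cost of ranks is governed by Wasserstein entropy and by $K_n$. The logarithmic gap in that theorem and efficient computation for $d\ge2$ remain open.

## Appendix. Proofs

Fix a coordinate $j$, and let $F$ be its distribution function under $F_Y$. For $0<a<2^L$, let $t_a$ be the $(aB)$th order statistic of $Y_{1j},\dots,Y_{m_0j}$. Put $t_0=0$, $t_{2^L}=1$ and $u_a=F(t_a)$. Then $R_j(x)=a$ implies $x_j\in[t_a,t_{a+1}]$. Define $\Omega$ as the event that, in every coordinate,

$$|u_{i'}-u_i-(i'-i)\kappa|\le\tfrac12\kappa\sqrt{i'-i}\qquad\text{for all }i<i'.\tag{A.1}$$

With $p=i'-i$ and $0<y<1$, we have $\Pr(u_{i'}-u_i\le y)=\Pr\{\mathrm{Bin}(m_0,y)\ge pB\}$. By Bernstein's inequality, each condition in (A.1) fails with probability at most $2e^{-cB}$. Hence $\Pr(\Omega^c)\le CN^2e^{-cB}\le C/N$.

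Three consequences of (A.1) will be used. First, $(u_{i'}-u_i)/\{(i'-i)\kappa\}\in[1/2,3/2]$. Second, if $\widetilde u_a$ interpolates linearly between $u_i$ and $u_{i'}$, then

$$|u_a-\widetilde u_a|\le\kappa\sqrt{i'-i},\qquad i\le a\le i'.\tag{A.2}$$

Third, for any $\tau$ and $0<\alpha\le1$, Jensen's inequality gives

$$\begin{aligned}\int|x_j-\tau(R_j(x))|^{2\alpha}dF_Y&\le C\|t-\tau\|^{2\alpha}+C\kappa\sum_a(t_{a+1}-t_a)^{2\alpha}\\&\le C\|t-\tau\|^{2\alpha}+C\kappa^{\min(1,2\alpha)}.\end{aligned}\tag{A.3}$$

For a block $I=\{i,\dots,i'-1\}$, write $l(I)$ for its depth and $J_I=[t_i,t_{i'}]$. At each depth the lengths $|J_I|$ sum to one. Therefore, for fixed $\alpha>0$ and all $\eta>0$,

$$\#\{I:2^{-l(I)}|J_I|^{2\alpha}>\eta\}\le\sum_{l\ge0}\min\{2^l,(2^{-l}/\eta)^{1/(2\alpha)}\}\le C\eta^{-1/(2\alpha+1)}.\tag{A.4}$$

**Lemma A.1** *Let $\beta>0$, and let $q\in\mathcal H^\beta(M)$ be a density on $[0,1]$ with distribution function $F$. For an interval $J$, put*

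$$\varepsilon(J)=\min_{\deg\pi\le\lceil\beta\rceil}\ \sup_{t\in J}|t-\pi(F(t))| .$$

*For each $l\ge0$, let $\mathcal J_l$ be a family of nonoverlapping subintervals of $[0,1]$, each with $F$-mass in $[2^{-l-1},2^{-l+1}]$. Then, for all $\eta>0$,*

$$\sum_{l\ge0}\#\{J\in\mathcal J_l:2^{-l}\varepsilon(J)^2>\eta\}\le C\eta^{-1/(\beta+3)},$$

*where $C$ depends only on $\beta$ and $M$.*

**Proof** Fix $w=2^{-l}$ and a power of two $\ell\le1$. Let $n(w,\ell)$ be the number of counted intervals in $\mathcal J_l$ with $\ell/2<|J|\le\ell$, and suppose it is positive. Put

$$b=w/\ell,\qquad z=w\ell^2/\eta .$$

Since $\varepsilon(J)\le\ell$, we have $z>1$. We claim that

$$n(w,\ell)\le C\min\{\ell^{-1},\ b^{-1/\beta}z^{1/(2\beta)}\}.\tag{A.5}$$

The first bound holds because the intervals do not overlap.

For the second, each such $J$ contains a point $t_J$ with $q(t_J)\in[b/2,4b]$. In particular $b\le2M$. Divide $[0,1]$ into $\lceil(2M/b)^{1/\beta}\rceil\le Cb^{-1/\beta}$ equal pieces. On each piece, $q$ is within $b$ of a Taylor polynomial $\pi_0$ of degree at most $\lceil\beta\rceil-1$. Mark the endpoints of the piece and, if $\pi_0$ is not constant, the solutions of $\pi_0=6b$ in it. There are at most $Cb^{-1/\beta}$ marks in total.

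Let $D=A\ell z^{1/(2\beta)}$, with $A\ge1$ to be chosen. At most $Cb^{-1/\beta}D/\ell$ of the intervals have $t_J$ within distance $D$ of a mark. It suffices to show that no other interval is counted.

For any other interval, $[t_J-D,t_J+D]$ lies in one piece, so $MD^\beta\le b$. Since $\pi_0(t_J)\le5b$, we have $\pi_0<6b$ throughout this neighbourhood. Thus

$$\widetilde q(y)=q(t_J+Dy)/b,\qquad |y|\le1,$$

takes values in $[0,7]$, and its derivative of order $\lceil\beta\rceil-1$ has Hölder constant at most 1. Its Taylor polynomial at zero is therefore bounded by 8 on $[-1,1]$. By equivalence of norms on polynomials, $\widetilde q\in\mathcal H^\beta(C_\beta)$.

Since $\widetilde q(0)\ge1/2$, it follows that $\widetilde q\ge1/4$ on some interval $[-c_\beta,c_\beta]$. On that interval, $\widetilde F(y)=\int_0^y\widetilde q$ has an inverse in $\mathcal H^{\beta+1}(C_\beta)$. The Taylor polynomial $\pi$ of the inverse, of degree at most $\lceil\beta\rceil$, satisfies

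$$|y-\pi(\widetilde F(y))|\le C_\beta|y|^{\beta+1},\qquad|y|\le c_\beta .$$

Points of $J$ have $|y|\le\ell/D\le1/A$, and $\widetilde F(y)$ is an affine function of $F(t_J+Dy)$. For $A\ge1/c_\beta$ we obtain

$$\varepsilon(J)\le C_\beta D(\ell/D)^{\beta+1}=C_\beta A^{-\beta}\ell z^{-1/2}.$$

For $A$ large, depending only on $\beta$, this gives $w\varepsilon(J)^2\le\eta$ and proves (A.5).

Now put $h=\eta^{1/(\beta+3)}$ and $\lambda=\ell/h$. Then $b=zh^\beta\lambda^{-3}$, so

$$n(w,\ell)\le Ch^{-1}\min\{\lambda^{-1},\ \lambda^{3/\beta}z^{-1/(2\beta)}\}.$$

For fixed $\ell$, the values $z>1$ form part of a geometric progression with ratio 2. The sum of the minimum over $z$ is at most $C\lambda^{3/\beta}$ if $\lambda\le1$, and at most $C\lambda^{-1}(1+\log\lambda)$ if $\lambda>1$. These bounds have a bounded sum over dyadic $\ell$. The total is at most $C/h$. □

The next lemma is a discrete form of the encoding argument of Cohen et al. (2001). For a sequence $y\in[0,1]^{2^L}$ and a fixed degree $r$, let $\mathcal E(I)$ be the squared distance from $y1_I$ to $\mathcal V_I$.

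**Lemma A.2** *Let $0<\theta<1$ and $0<\eta_0\le1$. Suppose that $\#\{I:\mathcal E(I)>\eta\}\le A\eta^{-\theta}$ for all $\eta\ge\eta_0$. Then some inner map of degree $r$, with step $2^{-\nu}\in(\eta_0^{1/2}/2,\eta_0^{1/2}]$, satisfies*

$$\|y-\tau\|^2\le C\eta_0^{1-\theta},\qquad\mathrm{len}(\tau)\le C\eta_0^{-\theta},$$

*where $C$ depends only on $A$, $\theta$ and $r$.*

**Proof** The function $\mathcal E$ is increasing under inclusion and vanishes on singletons. Hence $\mathcal B=\{I:\mathcal E(I)>\eta_0\}$ is a tree. Splitting its blocks produces a partition into $\#\mathcal B+1$ blocks, each with $\mathcal E\le\eta_0$. The space $\mathcal V_{\rm root}\oplus\bigoplus_{\mathcal B}\mathcal W_I$ consists of the piecewise polynomials on this partition. Project $y$ onto it and round the coordinates. The squared error is at most $C(\#\mathcal B+1)\eta_0$.

The coordinates of $y$ are at most 1 in $\mathcal V_{\rm root}$, and at most $\mathcal E(I)^{1/2}$ in $\mathcal W_I$, in absolute value. Therefore

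$$\mathrm{len}(\tau)\le C\log\frac2{\eta_0}+C\sum_{I\in\mathcal B}\Big\{1+\log\frac{\mathcal E(I)}{\eta_0}\Big\}.$$

The sum is at most $C\sum_{i\ge0}\#\{I:\mathcal E(I)>2^i\eta_0\}\le C\eta_0^{-\theta}$. □

For a continuous distribution with quantile function $Q$ and mean $\mu_Q$, define its *linear pair* as follows. The first coordinate of $Y$ has quantile function $Q$, the other coordinates are independent and uniform, and $g(x)=(1+x_1)/(1+\mu_Q)$. After rescaling $Y$ to be uniform, $X$ has density $g_Q(u_1)$, where $g_Q=(1+Q)/(1+\mu_Q)\in[1/2,2]$. Below, $pJ$ denotes the interval concentric with $J$ and $p$ times as long.

**Lemma A.3** *Let $m=n$. Suppose that $\omega(J_i)\ge1/n$ for $i=1,\dots,k$, and that the intervals $5J_i$ lie in $[0,1]$ and do not overlap. Then every rank estimator has MISE at least $ck/n$ at the linear pair of $Q$.*

**Proof** Write $\delta_i=\delta_{J_i}$. Since $\omega(J)\le|J|$, we have $|J_i|\ge1/n$ and $\delta_i\le|J_i|$. Let $\chi_i$ equal 1 on $J_i$, vanish outside $5J_i$, and be linear in between. Put

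$$e_i(\theta)=\int_0^1\{g_Q(u+\theta\delta_i\chi_i(u))-g_Q(u)\}^2du,\qquad|\theta|\le1 .$$

This function is continuous by dominated convergence. Also $e_i(0)=0$ and $e_i(1)+e_i(-1)\ge\omega(J_i)/8$. Choose $\theta_i$ with $e_i(\theta_i)=1/(16n)$.

The map $T_\xi(u)=u+\sum_i\xi_i\theta_i\delta_i\chi_i(u)$ is a bijection of $[0,1]$ with slopes in $[1/2,3/2]$. Make $Y$ uniform and then rescale the first coordinate by $T_\xi^{-1}$. The new pair has $f_Y=T_\xi'$ and ratio $g_Q\circ T_\xi$. Switching $\xi_i$ acts only on $5J_i$ and gives

$$\int(\Delta f_Y)^2\le\frac{\delta_i^2}{|J_i|}=\frac1n,\qquad\int(\Delta g)^2=\frac1{16n},\qquad\int(\Delta f_X)^2\le\frac Cn .$$

So Lemma 1 applies. All these pairs are rescalings of the linear pair, and a rank estimator has the same MISE at each. □

**Proof of Lemma 3** Given $Y_1,\dots,Y_{m_0}$, the candidates are fixed functions. Put $D(v)=\int(v-g)^2dF_Y$ and

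$$\zeta_i(v)=(v^2-g^2)(Y_{m_0+i})-2(v-g)(X_i).$$

Then $\mathrm E\zeta_i=D$, $|\zeta_i|\le3G^2$ and $\mathrm E\zeta_i^2\le16G^2D$. Let $\theta=1/(32G^2)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathrm Ee^{-\theta\zeta_i}\le e^{-\theta D/2}$. Writing $\overline\zeta$ for the average of the $\zeta_i$, we get

$$\mathrm E\sum_v\exp\big[N_1\theta\{D(v)/2-\overline\zeta(v)\}-\mathrm{len}(v)\big]\le1 .$$

Keep only the term $v=\widehat g^{(R)}$ and apply Jensen's inequality:

$$\tfrac12\mathrm ED(\widehat g^{(R)})\le\mathrm E\Big\{\overline\zeta(\widehat g^{(R)})+\frac{\mathrm{len}(\widehat g^{(R)})}{N_1\theta}\Big\}.$$

The estimator minimizes the expression in braces. The right side is therefore at most $D(v)+\mathrm{len}(v)/(N_1\theta)$ for every $v$. □

**Proof of Lemma 4** (i). This is the classical entropy argument for Hölder balls. Take $2^{l_0}\asymp N^{1/(2s+d)}$, $r=\lceil s\rceil-1$ and $\nu=\lceil l_0s\rceil$. Let $g_l$ be the piecewise Taylor polynomial of $g$ on cubes of side $2^{-l}$. Define $P_l$ successively by rounding the coefficients of $g_l-\sum_{l'<l}P_{l'}$. Then $\|g-\sum_{l'\le l}P_{l'}\|_\infty\le C2^{-ls}$, so the integers at level $l$ are $O(2^{(l_0-l)s})$. Hence

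$$\mathrm{len}(P)\le C\sum_{l\le l_0}2^{ld}(1+l_0-l)\le C2^{l_0d}.$$

(ii). For $y=t$ and $r=0$, we have $\mathcal E(I)\le2^{-l(I)}|J_I|^2$. By (A.4), Lemma A.2 applies with $\theta=1/3$. Take $\eta_0=k^{-3}$ with $k=N^{1/(2\alpha+1)}$. This gives $\|t-\tau\|\le C/k$ and $\mathrm{len}(\tau)\le Ck$. Now use (A.3), whose last term is of smaller order.

(iii). Take $y=t$ and $r=\lceil\beta\rceil$. For a block $I=\{i,\dots,i'-1\}$, let $\pi$ attain $\varepsilon(J_I)$. Then $|\pi-t_i|\le2|J_I|$ on $[u_i,u_{i'}]$. Markov's inequality for polynomials gives $|\pi'|\le C|J_I|/(\kappa\#I)$ on that interval. By (A.2), the polynomial $\pi_I(a)=\pi(\widetilde u_a)$ satisfies

$$\max_{a\in I}|t_a-\pi_I(a)|\le\varepsilon(J_I)+C|J_I|(\#I)^{-1/2}.\tag{A.6}$$

Therefore

$$\mathcal E(I)\le C2^{-l(I)}\varepsilon(J_I)^2+C\kappa|J_I|^2.\tag{A.7}$$

Let $\eta\ge1/N$. On $\Omega$, Lemma A.1 applies to the intervals $J_I$, so the first term exceeds $\eta/2$ for at most $C\eta^{-1/(\beta+3)}$ blocks. The second term can exceed $\eta/2$ only if $\eta<C\kappa$. In that case the number of such blocks is at most

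$$(L+1)(C\kappa/\eta)^{1/2}\le C\log^2N\le C\eta^{-1/(\beta+3)} .$$

Apply Lemma A.2 with $\theta=1/(\beta+3)$ and $\eta_0=1/N$, and then (A.3) with $\alpha=1$. □

**Proof of Theorem 5** By invariance it suffices to consider $\mathcal C$. The event $\Omega^c$ contributes at most $CG^2/N$. Every candidate satisfies

$$|v(x)-g(x)|\le\|P-g\|_\infty+C\sum_{j=1}^d|x_j-\tau_j(R_j(x))|^{\min(s,1)}.$$

On $\Omega$, choose $P$ by Lemma 4 (i). If $s\le1$ or $\beta=0$, choose the $\tau_j$ by Lemma 4 (ii) with $\alpha=\min(s,1)$, noting that $\alpha\ge\sigma$. Otherwise choose them by Lemma 4 (iii). Lemma 3 completes the proof. □

**Proof of Corollary 6** Lemma 3 also holds, with the same proof, for the candidates $v(x)=P(x)$ truncated to $[0,G]$. By Lemma 4 (i), the resulting estimator has MISE at most $CN^{-2s/(2s+d)}$ over $\mathcal C$. The rest follows from Theorems 2 and 5. □

**Proof of Theorem 7** Consider a pair in $\mathcal C$, and condition on $Y_1,\dots,Y_{m_0}$ in $\Omega$. Put $p=g/(1+g)\in\mathcal H^s(C)$.

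Prolong the sequence $(X_i^*,Z_i)$ indefinitely. The expected number of its first $N_1$ points in each cell is at least $B/4$, so the prolongation changes $\widehat p$ with probability at most $Ne^{-cB}\le C/N$. After prolongation, the $\widehat p_a$ are independent binomial proportions. Their means $\overline p_a$ are weighted averages of $p$ over $[t_a,t_{a+1}]$.

Let $D=\|\tau-\overline p\|^2$ and $\zeta=\|\widehat p-\tau\|^2-\|\widehat p-\overline p\|^2$. Hoeffding's lemma gives $\mathrm E\exp\{B_1\kappa^{-1}(D/2-\zeta)\}\le1$. Since $B_1/\kappa\asymp N$, the argument for Lemma 3 shows that the minimizer $\widehat\tau$ of (4) satisfies

$$\mathrm E\|\widehat\tau-\overline p\|^2\le C\inf_\tau\{\|\tau-\overline p\|^2+\mathrm{len}(\tau)/N\}.$$

Take $y_a=p(t_a)$. If $s\le1$ or $\beta=0$, then $\sigma=\min(s,1)$ and $\mathcal E(I)\le C2^{-l(I)}|J_I|^{2\sigma}$. Otherwise, compose the Taylor polynomial of $p$ at the left endpoint of $J_I$ with $\pi_I$. The composition has degree at most $r$. By (A.6), $\mathcal E(I)$ is at most $C2^{-l(I)}|J_I|^{2s}$ plus a constant times the right side of (A.7).

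In both cases, (A.4) and the count following (A.7) verify the hypothesis of Lemma A.2, with $\theta=1/(2\sigma+1)$ and $\eta_0=1/N$. As in (A.3), passing between $\overline p_a$, $y_a$ and $p(x)$ costs at most $C\kappa^{\min(1,2s)}$ in squared error, which is of smaller order. Finally, $p\mapsto p/(1-p)$ is Lipschitz on $[0,G/(1+G)]$. □

**Proof of Theorem 8** (i). Let $\epsilon=n^{-\gamma/(2\gamma+1)}$, and fix a smallest $\epsilon$-net of $\mathcal Q$. In (3), use instead the inner maps $\tau_a=Q'(\psi_a)$. Here $Q'$ belongs to the net, and $\psi$ interpolates linearly between values in $(\kappa/8)\mathbb Z$ given at certain indices, called knots. The list consists of the index of $Q'$, the number of knots, their positions and their values divided by $\kappa/8$. Lemma 3 is unchanged.

Work on $\Omega$, in a coordinate with quantile function $Q$. Almost surely $t_a=Q(u_a)$ for $0<a<2^L$. Choose $Q'$ within $\epsilon$ of $Q$, and a partition attaining $K_n(Q)$. For each of its intervals $J$, take as knots the first and last indices $a<2^L$ with $u_a\in J$, if there are any. At a knot, let $\psi_a$ be $u_a$ rounded down. Then

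$$\mathrm{len}(\tau)\le2H(\epsilon)+CK_n\log n .$$

The intervals $[\psi_a,\psi_a+\kappa/4]$ are disjoint and lie in $[0,1]$. The oscillations of $Q$ on them sum to at most one, and so do those of $Q'$. Comparing each value at $\psi_a$ with the integral over its interval gives

$$\kappa\sum_a\{Q'(\psi_a)-Q(\psi_a)\}^2\le C(\epsilon^2+\kappa).$$

It remains to bound $\kappa\sum_a\{Q(\psi_a)-t_a\}^2$. The knots contribute at most $2K_n\kappa$. Suppose that $a$ lies strictly between the two knots of $J$. Then $|J|\ge\kappa$ and $\psi_a\in J$. Put $\Delta=3(\kappa|J|)^{1/2}$. By (A.2), both $\psi_a$ and $u_a$ are within $\Delta$ of every $u\in[u_a,u_a+\kappa/2]$.

Let $Q_J(u)$ be the value of $Q$ at the point of $\overline J$ nearest to $u$. These indices contribute at most

$$2\int_{\mathbb R}\{Q_J(u+\Delta)-Q_J(u-\Delta)\}^2du\le C\frac{\Delta^2}{\delta_J^2}\int_{\mathbb R}\{Q_J(u+\delta_J)-Q_J(u)\}^2du,$$

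by telescoping and the triangle inequality. Since $\delta_J\le|J|$, the last integrand vanishes unless $u$ or $u+\delta_J$ lies in $\overline J$. The last integral is thus at most $2\omega(J)\le2/n$. As $\Delta^2/\delta_J^2=9\kappa n$, each $J$ contributes at most $C\kappa$.

Hence $\|t-\tau\|^2\le C(\epsilon^2+K_n\kappa)$. Apply (A.3) and conclude as in the proof of Theorem 5.

(ii). The first construction in the proof of Theorem 2 gives $\mathcal R_n\ge cn^{-2s/(2s+d)}$.

Next consider the linear pairs, rescaled so that $Y$ is uniform. In $L^2$, $g_Q$ is a Lipschitz function of $Q$, and $Q$ is a Lipschitz function of $(g_Q,\mu_Q)$. So $\{g_Q:Q\in\mathcal Q\}$ also has entropy of order $\epsilon^{-1/\gamma}$.

We use the local packing argument of Yang and Barron (1999). For a small constant $c_0$, the entropy at $c_0\epsilon$ exceeds that at $\epsilon$ by at least $\epsilon^{-1/\gamma}$. Thus some ball of radius $\epsilon$ contains at least $\exp(\epsilon^{-1/\gamma})$ of the $g_Q$ at mutual distances at least $c_0\epsilon$. The corresponding laws of the data have Kullback–Leibler divergences at most $8n\epsilon^2$. With $\epsilon^{-1/\gamma}=32n\epsilon^2$, Fano's inequality gives $\mathcal R_n\ge cn^{-2\gamma/(2\gamma+1)}$.

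Finally, fix $Q\in\mathcal Q$. The function $\omega(J)$ is increasing in $J$ and continuous in its endpoints. Partition $[0,1]$ from left to right, each time taking the longest interval with $\omega\le1/n$. All intervals except possibly the last have $\omega=1/n$; call these *full*. There are at least $K_n(Q)-1$ full intervals, and their lengths lie in $[1/n,1]$.

A fraction at least $c/\log n$ of them have lengths in a single range $(w/2,w]$. Keep every tenth of these, and discard the bounded number for which $5J\not\subset[0,1]$. Lemma A.3 applies to the rest and gives

$$\mathcal R_n\ge\frac{cK_n(Q)}{n\log n}-\frac Cn .$$

Take the supremum over $Q$. The term $C/n$ is absorbed by the first lower bound. □

**Proof of Theorem 9** (i). Let $J$ be a full interval, and let $\ell_J$ be the increase of $Q$ over $3J$. Since $\delta_J\le|J|$,

$$\frac1n=\omega(J)\le\ell_J\int_J\{Q(u+\delta_J)-Q(u-\delta_J)\}du\le2\delta_J\ell_J^2 .$$

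If $|J|\in(w/2,w]$, it follows that $\ell_J\ge c(nw)^{-1/4}$. The corresponding intervals $3J$ have bounded overlap, and $Q$ increases by at most one in total. Their number is therefore at most $C\min\{w^{-1},(nw)^{1/4}\}$. The sum over dyadic $w$ is at most $Cn^{1/5}$.

(ii). Let $k=\lfloor(n/20)^{1/5}\rfloor$ and $Q(u)=(u+\lfloor ku\rfloor/k)/2$. The corresponding density takes the values 0 and 2. For $1\le i<k$, let $J_i$ have centre $i/k$ and length $1/(5k)$. The intervals $5J_i$ lie in $[0,1]$ and do not overlap, and $\delta_{J_i}=(5kn)^{-1/2}\le|J_i|/2$. The jump of size $1/(2k)$ at $i/k$ gives

$$\omega(J_i)\ge\frac{2\delta_{J_i}}{(2k)^2}\ge\frac1n .$$

By Lemma A.3, every rank estimator has MISE at least $c(k-1)/n\asymp n^{-4/5}$ at the linear pair of $Q$. □

## References

Alpert, B. K. (1993) "A class of bases in $L^2$ for the sparse representation of integral operators", *SIAM Journal on Mathematical Analysis*, 24, 246–262.

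Baraud, Y. and Birgé, L. (2014) "Estimating composite functions by model selection", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 285–314.

Barron, A. R. (1991) "Complexity regularization with application to artificial neural networks", in *Nonparametric Functional Estimation and Related Topics*, Dordrecht: Kluwer, 561–576.

Bobkov, S. and Ledoux, M. (2019) "One-dimensional empirical measures, order statistics, and Kantorovich transport distances", *Memoirs of the American Mathematical Society*, 261, No. 1259.

Cattaneo, M. D., Han, F. and Lin, Z. (2023) "On Rosenbaum's rank-based matching estimator", arXiv:2312.07683.

Chen, S.-M., Hsu, Y.-S. and Liaw, J.-T. (2009) "On kernel estimators of density ratio", *Statistics*, 43, 463–479.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001) "Tree approximation and optimal encoding", *Applied and Computational Harmonic Analysis*, 11, 192–226.

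Ćwik, J. and Mielniczuk, J. (1989) "Estimating density ratio with application to discriminant analysis", *Communications in Statistics - Theory and Methods*, 18, 3057–3069.

Ćwik, J. and Mielniczuk, J. (1993) "Data-dependent bandwidth choice for a grade density kernel estimate", *Statistics and Probability Letters*, 16, 397–405.

Donoho, D. L. (1997) "CART and best-ortho-basis: a connection", *The Annals of Statistics*, 25, 1870–1911.

Gijbels, I. and Mielniczuk, J. (1995) "Asymptotic properties of kernel estimators of the Radon-Nikodym derivative with applications to discriminant analysis", *Statistica Sinica*, 5, 261–278.

Guntuboyina, A. and Sen, B. (2013) "Covering numbers for convex functions", *IEEE Transactions on Information Theory*, 59, 1957–1965.

Holzmann, H. and Meister, A. (2026) "Local polynomial density ratio estimation", arXiv:2609.38412.

Igarashi, G. (2019) "Nonparametric direct density ratio estimation using beta kernel", Discussion Paper No. 1360, Department of Policy and Planning Sciences, University of Tsukuba.

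Kanamori, T., Hido, S. and Sugiyama, M. (2009) "A least-squares approach to direct importance estimation", *Journal of Machine Learning Research*, 10, 1391–1445.

Kerkyacharian, G. and Picard, D. (2004) "Regression in random design and warped wavelets", *Bernoulli*, 10, 1053–1105.

Niles-Weed, J. and Berthet, Q. (2022) "Minimax estimation of smooth densities in Wasserstein distance", *The Annals of Statistics*, 50, 1519–1540.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, New York: Springer.

Yang, Y. and Barron, A. (1999) "Information-theoretic determination of minimax rates of convergence", *The Annals of Statistics*, 27, 1564–1599.
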